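\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}
\title{Proximal point methods with vanishing steps for\\ equilibrium problems on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an inexact proximal point method for monotone equilibrium problems on a Hadamard manifold, assuming of the step sizes only that their sum diverges. In Euclidean space the iterates may then circle a solution forever. We prove that the method converges for every solvable problem if and only if the manifold contains no flat triangle. When the curvature is at most $-\kappa<0$, we determine the worst-case rate of the exact method up to an absolute constant. The rate does not depend on the bifunction, on the dimension or on a lower curvature bound. Both results fail for monotone variational inequalities on the hyperbolic plane. As applications, we obtain convergence of an explicit method with no extragradient step, and we show that every non-flat Hadamard manifold carries a smooth monotone vector field that comes from no equilibrium problem.
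\end{abstract}

\section{Introduction}

The proximal point method has been carried from linear spaces to Hadamard manifolds for minimization, variational inequalities and equilibrium problems. For the last class, the exact method was studied in \cite{CLMM,LWLY}. Bento, Ferreira and Papa Quiroz \cite{BFP} gave an inexact version. They treat the equilibrium problem as a particular monotone variational inequality, and so they impose the same hypotheses on both. In particular, the regularization parameters $\lambda_k$ must be bounded, that is, the step sizes $\tau_k=1/\lambda_k$ must stay away from zero.

In this paper we ask whether something is lost in that reduction: \emph{on a curved manifold, do equilibrium problems need the same restriction on the steps as variational inequalities?} In linear spaces they do. For convex minimization the condition $\sum\tau_k=\infty$ suffices \cite{BL,Guler}, also in Hadamard spaces \cite{Bacak}. For monotone operators and bifunctions one needs the condition $\sum\tau_k^2=\infty$ of Brezis and Lions \cite{BL}, because short steps follow a rotation without damping it. The recent theorems for monotone vector fields \cite[Theorem~5.1]{CK} and saddle functions \cite{Kohsaka} on Hadamard spaces assume this stronger condition. The continuous-time flow of a bifunction is constructed in \cite{CHS}, where convergence to a steady state is obtained from strict contraction. Hyperbolicity has been used for proximal minimization in \cite{Ohta}, but there no rotation is present.

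Our aim is to show that curvature itself damps the rotations of an equilibrium problem. Theorem~\ref{th:main} states that $\sum\tau_k=\infty$ suffices for all solvable monotone equilibrium problems on $M$ exactly when $M$ has no flat triangle. Theorem~\ref{th:rate} is quantitative. Suppose that the curvature is at most $-\kappa$ and that the exact method starts within distance $D$ of a solution. Then the $k$-th iterate is within distance $\delta$ of a point with residual at most $\nu$ as soon as
\[
\tau_1+\dots+\tau_k\ \ge\ \frac{c}{\nu}\Big(D+\frac1{\kappa\delta}\Big),
\]
where $c$ is an absolute constant. The term $D/\nu$ is the one known for convex minimization \cite{Guler}, and the other is the time that curvature needs to stop a rotation. The bound is sharp in all four parameters. The cause is the standard assumption that the bifunction is convex in its second argument. It is known that the obvious bifunction attached to a vector field violates this assumption in curved spaces \cite{KLLN}. We show that in general no other bifunction can replace it. To our knowledge these results are new even for the hyperbolic plane.

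Section~\ref{sec:pre} collects the geometric facts and the properties of resolvents that we use. Section~\ref{sec:method} states the method and proves the convergence theorem and the rate. Section~\ref{sec:appl} contains the two applications, and Section~\ref{sec:con} some final comments.

\section{Preliminaries}\label{sec:pre}

This section fixes the notation, measures how far a triangle is from being flat, and recalls the resolvent of a bifunction.

\subsection{Notation and terminology}

\emph{Throughout, $M$ is a finite-dimensional Hadamard manifold} with distance $d$. For $x,y,p,q\in M$ we have the comparison inequalities (see \cite{BacakBook,BH})
\begin{align}
d^2(x,p)+d^2(p,y)-d^2(x,y)&\le 2\la \exp_p^{-1}x,\exp_p^{-1}y\ra,\label{eq:cos}\\
d^2(x,q)+d^2(y,p)&\le d^2(x,y)+d^2(p,q)+2\,d(x,p)\,d(y,q).\label{eq:quad}
\end{align}
A \emph{flat triangle} is a subset of $(M,d)$ isometric to a nondegenerate solid Euclidean triangle. There is none if the sectional curvature is everywhere negative. On the other hand, nontrivial products and symmetric spaces of higher rank contain flat triangles.

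Write $y\#w$ for the midpoint of $y$ and $w$, and define the \emph{defect}
\[
E(x;y,w):=\tfrac12d^2(x,y)+\tfrac12d^2(x,w)-\tfrac14d^2(y,w)-d^2(x,y\#w).
\]

\begin{lemma}\label{le:defect}
Let $a=d(x,y)$, $b=d(x,w)$, $r=d(y,w)$ and $E=E(x;y,w)$.
\begin{enumerate}
\item[(a)] $E\ge0$. If $E=0$, then $x,y,w$ lie on one geodesic or their convex hull is a flat triangle.
\item[(b)] If the sectional curvature is at most $-\kappa$, where $0<\kappa\le1$, and if $1/2\le r\le1$ and $a\le1/4$, then $E\ge \kappa\,(a^2-(b-r)^2)/256$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $t\mapsto d^2(x,\exp_y(t\exp_y^{-1}w))-t^2r^2$ is convex on $[0,1]$, so $E\ge0$. If $E=0$, this function is affine, and its derivative at $0$ gives $2\la\exp_y^{-1}x,\exp_y^{-1}w\ra=a^2+r^2-b^2$. If the points are not on one geodesic, the angle at $y$ thus equals its Euclidean comparison angle. By the Flat Triangle Lemma \cite[II.2.9]{BH}, their convex hull is then isometric to the solid comparison triangle.

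(b) Put $P=(a+b)/2$, $N=|b-a|/2$ and $Q=r/2$, so that $N\le Q\le P\le3/4$. Let
\[
g(u):=\log\cosh\sqrt{\kappa u}=\sum_{n\ge1}\log\Big(1+\frac{\kappa u}{\pi^2(n-1/2)^2}\Big),\qquad u\ge0.
\]
Then $0<g'\le\kappa/2$, and the first term of the series shows that $-g''\ge\kappa^2/16$ on $[0,1]$. Comparison with the median of a triangle in constant curvature $-\kappa$ gives
\[
\cosh\big(\sqrt\kappa\,d(x,y\#w)\big)\le\frac{\cosh(\sqrt\kappa a)+\cosh(\sqrt\kappa b)}{2\cosh(\sqrt\kappa Q)},
\]
that is, $g(d^2(x,y\#w))\le g(P^2)+g(N^2)-g(Q^2)$. Since $d^2(x,y\#w)+E=P^2+N^2-Q^2$, we get
\begin{align*}
\frac\kappa2E&\ge g(P^2+N^2-Q^2)+g(Q^2)-g(P^2)-g(N^2)\\
&=-\int_0^{P^2-Q^2}\!\!\int_0^{Q^2-N^2}g''(N^2+u+v)\,du\,dv\ \ge\ \frac{\kappa^2}{16}(P^2-Q^2)(Q^2-N^2).
\end{align*}
Finally, $16(P^2-Q^2)(Q^2-N^2)=((b+r)^2-a^2)(a^2-(b-r)^2)$. The first factor on the right is at least $1/2$, because $b+r\ge3/4$.
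\end{proof}

\subsection{Bifunctions, enlargements and resolvents}

Let $C\subset M$ be nonempty, closed and convex, and let $F:C\times C\to\mathbb R$. The \emph{equilibrium problem} asks for a point of
\[
S:=\{x\in C:\ F(x,y)\ge0\text{ for all }y\in C\}.
\]
We use the assumptions of \cite{BFP}, except that $F$ need not be defined outside $C\times C$:
\begin{itemize}
\item[\bf H1.] $F(\cdot,y)$ is upper semicontinuous for each $y\in C$;
\item[\bf H2.] $F(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$;
\item[\bf H3.] $F(x,y)+F(y,x)\le0$ for $x,y\in C$;
\item[\bf H4.] $F(x,x)=0$ for $x\in C$;
\item[\bf H5.] $S\ne\varnothing$.
\end{itemize}
For $x\in C$ and $\epsilon\geq 0$, the \emph{vector field of $F$} and its \emph{enlargement} in the sense of \cite{BIS,BBF} are
\begin{align*}
A(x)&:=\{u\in T_xM:\ \la u,\exp_x^{-1}y\ra\le F(x,y)\text{ for all }y\in C\},\\
A^\epsilon(x)&:=\{u\in T_xM:\ \la u,\exp_x^{-1}y\ra+\la v,\exp_y^{-1}x\ra\le\epsilon\text{ for all }y\in C,\ v\in A(y)\}.
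\end{align*}
By H3, $A^\epsilon(x)$ contains every $u$ such that $\la u,\exp_x^{-1}y\ra\le F(x,y)+\epsilon$ on $C$. Hence it contains $A(x)$, and also the set $\partial_2^\epsilon F(x,x)+N_C(x)$ used in \cite{BFP}.

The points with \emph{residual} at most $\nu\ge0$ form the set
\[
S_\nu:=\{x\in C:\ \|u\|\le\nu\text{ for some }u\in A(x)\}.
\]
It is closed by H1, and $S_0=S$.

We quote two known facts. The first is Minty's lemma \cite[Proposition~4.4]{KC}: if $p\in C$ and $F(y,p)\le0$ for all $y\in C$, then $p\in S$. The second is the existence of the \emph{resolvent}, see \cite{KK} and \cite[Theorem~5.2]{KC}: for $x\in C$ and $\tau>0$ there is a unique $p=J_\tau x\in C$ such that
\begin{equation}\label{eq:res}
2\tau F(p,y)\ge d^2(x,p)+d^2(p,y)-d^2(x,y),\qquad y\in C.
\end{equation}
Replace $y$ by $\exp_p(t\exp_p^{-1}y)$, use H2 and H4, divide by $t$ and let $t\downarrow0$. This gives $\tau^{-1}\exp_p^{-1}x\in A(p)$.

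\begin{lemma}\label{le:comp}
Let $x,y,p\in C$ and $q=J_\tau y$. If $e+\tau^{-1}\exp_p^{-1}x\in A^\epsilon(p)$, then
\[
d^2(p,q)+\big(d(x,p)-d(y,q)\big)^2\le d^2(x,y)+2\tau\epsilon+2\tau\|e\|\,d(p,q).
\]
In particular, $J_\tau$ is nonexpansive.
\end{lemma}

\begin{proof}
Test the inclusion with $\tau^{-1}\exp_q^{-1}y\in A(q)$ and apply \eqref{eq:cos} twice. This gives
\[
d^2(x,p)+d^2(y,q)+2d^2(p,q)-d^2(x,q)-d^2(y,p)\le2\tau\epsilon+2\tau\|e\|\,d(p,q).
\]
Now add \eqref{eq:quad}.
\end{proof}

\begin{lemma}\label{le:Snu}
Let $x\in C$ and $\nu\ge0$. If $d(x,J_\tau x)\le\tau\nu$, then $J_\tau x\in S_\nu$. Moreover, we always have
\[
d(x,J_\tau x)\le\tau\nu+d(x,S_\nu),\qquad d(J_\tau x,S_\nu)\le d(x,S_\nu).
\]
\end{lemma}

\begin{proof}
The first claim follows from the inclusion stated after \eqref{eq:res}. Let $y\in S_\nu$ and $q=J_\tau y$. By \eqref{eq:res} and H3,
\[
d^2(y,q)\le\tau F(q,y)\le-\tau F(y,q)\le\tau\nu\,d(y,q).
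\]
So $d(y,q)\le\tau\nu$ and $q\in S_\nu$. Both inequalities now follow from Lemma~\ref{le:comp} with $p=J_\tau x$.
\end{proof}

\section{Inexact Proximal Point Method with Vanishing Steps}\label{sec:method}

In this section H1--H5 are in force. Take $\lambda_k>0$ and $\epsilon_k,\theta_k,\sigma_k\ge0$ for $k\ge1$. Put $\tau_k:=1/\lambda_k$, $T_0:=0$ and $T_k:=\tau_1+\dots+\tau_k$, and assume that
\begin{equation}\label{eq:par}
\sum_{k}\tau_k=\infty,\qquad\qquad\sum_{k}\tau_k(\epsilon_k+\theta_k+\sigma_k)<\infty .
\end{equation}

\medskip\hrule
\begin{algorithm}\label{alg:prox}
{\bf Inexact proximal point method with vanishing steps}
\begin{description}
\item[0.] Choose parameters as in \eqref{eq:par} and $x^0\in C$. Set $k=1$.
\item[1.] Find $x^k\in C$ and $e^k\in T_{x^k}M$ with
\[
e^k\in A^{\epsilon_k}(x^k)-\lambda_k\exp_{x^k}^{-1}x^{k-1},\qquad \|e^k\|\le\theta_k+\sigma_k\,d(x^{k-1},x^k).
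\]
\item[2.] Increase $k$ by one and return to step~{\bf1}.
\end{description}
\end{algorithm}
\hrule\medskip

The algorithm contains \cite[Algorithm~4]{BFP}, where $\{\lambda_k\}$ stays in a compact subset of $(0,\infty)$ and the tolerances are summable. It is well defined, since $x^k=J_{\tau_k}x^{k-1}$ and $e^k=0$ is always an admissible choice. A sequence obtained with this choice is called \emph{exact}.

The following estimate reduces the analysis to exact sequences.

\begin{proposition}\label{pr:shadow}
Let $\{x^k\}$ be generated by Algorithm~\ref{alg:prox}, let $z^n\in C$, and let $z^k=J_{\tau_k}z^{k-1}$ for $k>n$. Then
\[
\max_{n\le i\le k}d(x^i,z^i)\le d(x^n,z^n)+\Big(2\sum_{n<i\le k}\tau_i\epsilon_i\Big)^{1/2}+2\sum_{n<i\le k}\tau_i\|e^i\|.
\]
\end{proposition}

\begin{proof}
Call the left side $m$. Summing Lemma~\ref{le:comp} gives $m^2\le d^2(x^n,z^n)+2\sum\tau_i\epsilon_i+2m\sum\tau_i\|e^i\|$, which implies the claim.
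\end{proof}

\subsection{Convergence analysis}

For an exact sequence $\{x^k\}$ and $y\in C$, put $\ell_i:=d(x^{i-1},x^i)$ and define the \emph{slack}
\begin{equation}\label{eq:slack}
\Gamma_i(y):=2\tau_iF(x^i,y)+d^2(x^{i-1},y)-d^2(x^i,y)\ \ge\ \ell_i^2 .
\end{equation}
The inequality is \eqref{eq:res}. Our main observation is that the defect of a triangle with two fixed vertices can decrease along the sequence only by spending slack.

\begin{lemma}\label{le:key}
For an exact sequence, $y,w\in C$ and $m\le n$,
\[
E(x^m;y,w)\le E(x^n;y,w)+\frac12\sum_{m<i\le n}\big(\Gamma_i(y)+\Gamma_i(w)\big).
\]
\end{lemma}

\begin{proof}
The convexity of $F(x^i,\cdot)$ and the definition of $E$ give
\[
0\le\Gamma_i(y\#w)\le\tfrac12\big(\Gamma_i(y)+\Gamma_i(w)\big)-E(x^{i-1};y,w)+E(x^i;y,w).
\]
Sum over $i$.
\end{proof}

To use the lemma we need two points with finite total slack. Any solution is one. We find the second by testing \eqref{eq:slack} at the iterates themselves, a device familiar from last-iterate analysis \cite{SZ}.

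\begin{proposition}\label{pr:exact}
If $C$ contains no flat triangle and $\sum\tau_k=\infty$, then every exact sequence converges to a point of $S$.
\end{proposition}

\begin{proof}
Fix $x^*\in S$ and let $D=d(x^0,x^*)$. Since $F(x^i,x^*)\le0$, \eqref{eq:slack} shows that $d(x^i,x^*)$ is nonincreasing and that $\sum\ell_i^2\le\sum\Gamma_i(x^*)\le D^2$.

The functions $\Sigma_n:=\Gamma_1+\dots+\Gamma_n$ are nonnegative, lower semicontinuous and nondecreasing in $n$. By H3,
\[
\sum_{j=1}^n\tau_j\Sigma_n(x^j)=2\sum_{i,j=1}^n\tau_i\tau_jF(x^i,x^j)+\sum_{j=1}^n\tau_j\big(d^2(x^0,x^j)-d^2(x^n,x^j)\big)\le4D^2T_n .
\]
The steps $\tau_j$ with $j\le n$ and $T_j>T_n/2$ add up to at least $T_n/2$. Hence one such index $j_n$ satisfies $\Sigma_n(x^{j_n})\le8D^2$, and $j_n\to\infty$. Let $y$ be a cluster point of $\{x^{j_n}\}$. For $n\ge m$ we have $\Sigma_m(x^{j_n})\le8D^2$, so $\Sigma_m(y)\le8D^2$. Thus $y$ is a cluster point of $\{x^k\}$ with $\sum\Gamma_i(y)<\infty$.

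Apply Lemma~\ref{le:key} with $w=x^*$, and let $n\to\infty$ along a subsequence with $x^n\to y$. Since $E(y;y,x^*)=0$, we obtain
\[
E(x^m;y,x^*)\le\frac12\sum_{i>m}\big(\Gamma_i(y)+\Gamma_i(x^*)\big)\longrightarrow0\qquad(m\to\infty).
\]
So every cluster point $x$ satisfies $E(x;y,x^*)=0$ and $d(x,x^*)=d(y,x^*)$. By Lemma~\ref{le:defect}(a), the points $x,y,x^*$ lie on one geodesic. Hence $x=y$ or $x=\exp_{x^*}(-\exp_{x^*}^{-1}y)$. A bounded sequence with $\ell_i\to0$ and finitely many cluster points converges, so $x^k\to y$.

Finally, for $w\in C$, \eqref{eq:slack} and H3 give $2\sum_{i\le n}\tau_iF(w,x^i)\le d^2(x^0,w)$. Therefore $F(w,y)\le\liminf_iF(w,x^i)\le0$, and $y\in S$ by Minty's lemma.
\end{proof}

\begin{theorem}\label{th:main}
If $C$ contains no flat triangle, then every sequence generated by Algorithm~\ref{alg:prox} converges to a point of $S$. Moreover, the following statements about $M$ are equivalent:
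\begin{enumerate}
\item[(a)] $M$ contains no flat triangle;
\item[(b)] for all $C$ and $F$ satisfying {\rm H1--H5}, every sequence generated by Algorithm~\ref{alg:prox} converges to a point of $S$;
\item[(c)] for all such $C$ and $F$, every exact sequence with $\lambda_k=k$ converges to a point of $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $x^*\in S$ and $n$ with $\sum_{i>n}\tau_i\sigma_i\le1/8$. Let $m_k=\max_{n\le i\le k}d(x^i,x^*)$, so that $\|e^i\|\le\theta_i+2\sigma_im_k$ for $n<i\le k$. Proposition~\ref{pr:shadow} with $z^i\equiv x^*$ bounds $m_k$ by a constant plus $m_k/2$. Hence $\{x^k\}$ is bounded, and $\sum\tau_i\|e^i\|<\infty$.

Now let $n$ be arbitrary and take $z^n=x^n$. By Proposition~\ref{pr:exact}, $\{z^k\}$ converges to some $p_n\in S$. By Proposition~\ref{pr:shadow}, $\limsup_kd(x^k,p_n)\to0$ as $n\to\infty$. So $\{x^k\}$ is a Cauchy sequence, and its limit lies in the closed set $S$. This proves the first claim, and with it (a)$\Rightarrow$(b). Clearly (b)$\Rightarrow$(c).

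Suppose that (a) fails. Then $M$ contains a closed convex set $C$ isometric to a Euclidean disc, which we identify with a disc centred at $0\in\mathbb C$. The bifunction $F(x,y)=\operatorname{Im}(\bar xy)$ satisfies H1--H5 with $S=\{0\}$, and \eqref{eq:res} gives $J_\tau x=x/(1+\mathrm i\tau)$. For $\lambda_k=k$ and $x^0\ne0$ we get $|x^k|\to|x^0|\prod_j(1+j^{-2})^{-1/2}>0$. So (c) fails.
\end{proof}

\begin{remark}
The theorem has no counterpart for variational inequalities. On the hyperbolic plane with polar coordinates $(r,\vartheta)$, the Killing field $\partial_\vartheta$ is maximal monotone and vanishes only at the origin. The radii $r_k$ of its exact proximal sequence satisfy $\cosh r_{k-1}=\cosh r_k\cosh(\tau_k\sinh r_k)$. Hence $\log\cosh r_{k-1}\le(1+b\tau_k^2)\log\cosh r_k$, with $b$ depending only on $r_0$. If $r_0>0$ and $\sum\tau_k^2<\infty$, then $r_k$ stays away from $0$.
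\end{remark}

\subsection{Rate of convergence in negative curvature}

\emph{In this subsection the sectional curvature is at most $-\kappa<0$ and $\{x^k\}$ is exact.} The steps $\tau_k>0$ are arbitrary. We do not try to optimize the numerical constants.

We first show that the distance to $S_\nu$ can be halved at the price of a slight increase of $\nu$. Compactness is now replaced by averaging over time windows, and the solution $x^*$ by a second exact sequence that moves slowly. The interpolation in two time variables is borrowed from the error analysis of gradient flows \cite[Chapter~4]{AGS}. The last step adapts a classical comparison between resolvents and orbits \cite{Plant}.

\begin{lemma}\label{le:half}
Let $c_1=10^{12}$, $R,\nu>0$ and $0<\eta\le1$. If
\[
d(x^0,S_\nu)\le R\qquad\text{and}\qquad T_n\ge\frac{c_1}{\eta^7\nu}\max\Big\{R,\frac1{\kappa R}\Big\},
\]
then $d(x^n,S_{(1+\eta)\nu})\le R/2$.
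\end{lemma}

\begin{proof}
Replace $d$, $F$, $\tau_k$ and $\kappa$ by $d/R$, $F/(\nu R)$, $\tau_k\nu/R$ and $\min\{1,\kappa R^2\}$. The sequence does not change, and we may assume that
\[
R=\nu=1,\qquad\kappa\le1,\qquad L:=T_n\ge c_1/(\kappa\eta^7).
\]
Suppose that the conclusion fails. By Lemma~\ref{le:Snu},
\begin{equation}\label{eq:far}
d(x^i,S_{1+\eta})>1/2,\qquad 0\le i\le n .
\end{equation}

\emph{Step 1: a slow companion.} Choose $z^0\in S_1$ with $d(x^0,z^0)\le1$, and let $z^i=J_{\tau_i}z^{i-1}$. By Lemma~\ref{le:Snu} and \eqref{eq:far}, for $1\le i\le n$,
\[
z^i\in S_1,\qquad d(z^{i-1},z^i)\le\tau_i,\qquad\ell_i>(1+\eta)\tau_i.
\]
The numbers $r_i:=d(x^i,z^i)$ are nonincreasing and lie in $(1/2,1]$. Since $\ell_i-d(z^{i-1},z^i)\ge\eta\ell_i/2$, Lemma~\ref{le:comp} yields
\begin{equation}\label{eq:ell}
\sum_{i=1}^n\tau_i\ell_i\le\sum_{i=1}^n\ell_i^2\le\frac4{\eta^2},\qquad\qquad\tau_i\le\ell_i\le\frac2\eta .
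\end{equation}

\emph{Step 2: a window with little slack.} For $t\in(T_{i-1},T_i]$ put $i(t)=i$, $x(t)=x^i$, $z(t)=z^i$, $\ell(t)=\ell_i$ and $r(t)=r_i$. Let $\xi$ stand for either sequence $x$ or $z$. Let $q^\xi(\cdot,y)$ be the piecewise affine function with $q^\xi(T_i,y)=d^2(\xi^i,y)$, and denote its derivative by $\dot q^\xi(\cdot,y)$. By \eqref{eq:slack},
\[
\gamma^\xi(t,y):=2F(\xi(t),y)-\dot q^\xi(t,y)\ge0,
\]
and $\gamma^x(t,y)=\Gamma_i(y)/\tau_i$ on $(T_{i-1},T_i)$. By H3,
\[
\gamma^x(t,\xi(s))\le\gamma^x(t,\xi(s))+\gamma^\xi(s,x(t))\le-\dot q^x(t,\xi(s))-\dot q^\xi(s,x(t)).
\]

We integrate this over $B=\{(t,s):0<t\le s\le\min(t+1,L)\}$. Let $(t,s)\in B$, $i\in\{i(t)-1,i(t)\}$ and $j\in\{i(s)-1,i(s)\}$. Then
\[
d(x^i,\xi^j)\le2+|T_i-T_j|\le3+4/\eta\le\Lambda:=7/\eta .
\]
Integrate the first derivative in $t$ and the second in $s$. The boundary term at $t=0$ is at most $\Lambda^2$, and the one at $s=L$ is nonpositive. Hence
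\begin{align*}
\iint_B\gamma^x(t,\xi(s))\,dt\,ds\le\Lambda^2&+\int_0^{L-1}\big[q^x(t,\xi(t+1))-q^\xi(t+1,x(t))\big]dt\\
&+\int_0^L\big[q^\xi(t,x(t))-q^x(t,\xi(t))\big]dt .
\end{align*}
For $(t,s)\in B$, the numbers $q^x(t,\xi(s))$ and $q^\xi(s,x(t))$ differ from $d^2(x(t),\xi(s))$ by at most $2\Lambda\ell(t)$ and $2\Lambda\ell(s)$, respectively. Also $\int_0^L\ell\le4/\eta^2$ by \eqref{eq:ell}. So the right side is at most $\Lambda^2+32\Lambda/\eta^2\le273/\eta^3$.

For $s\in(1,L]$ define the following sum of nonnegative terms:
\[
W(s):=\int_{s-1}^s\big[\gamma^x(t,x(s))+\gamma^x(t,z(s))\big]dt+\ell(s)+\big(r(s-1)-r(s)\big).
\]
Then $\int_1^LW\le546/\eta^3+4/\eta^2+1\le551/\eta^3$. As $L-1\ge L/2$, we can fix $s$ with
\[
W(s)\le\beta:=1102\,\kappa\eta^4/c_1.
\]
Put $h:=\eta/100$. The value of $c_1$ ensures that
\begin{equation}\label{eq:beta}
29\sqrt{\beta/\kappa}\le\eta h/4,\qquad\text{and hence}\qquad\beta\le\sqrt\beta<h .
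\end{equation}

\emph{Step 3: in this window the net motion is slow.} Let $j=i(s)$, $y=x^j$ and $w=z^j$. Since $\tau_j\le\ell_j\le\beta$, the interval $I=[T_j-2h,T_j-h]$ lies in $(s-1,s)$. If $I$ were contained in one interval $(T_{i-1},T_i)$, then $\gamma^x(t,y)\ge\ell_i^2/\tau_i\ge\tau_i\ge h$ on $I$. This would give $h^2\le\beta$, contrary to \eqref{eq:beta}. So there is $m<j$ with
\[
H:=T_j-T_m\in[h,2h].
\]
Since $[T_m,T_{j-1}]\subset(s-1,s)$, the bound $W(s)\le\beta$ gives
\[
\sum_{m<i<j}\big(\Gamma_i(y)+\Gamma_i(w)\big)\le\beta,\qquad\ell_i\le\sqrt\beta\quad(m<i\le j),\qquad r_m-r_j\le\beta .
\]
By the triangle inequality,
\[
E(x^{j-1};y,w)\le\tfrac12\ell_j^2+\tfrac12(r_j+\ell_j)^2-\tfrac14r_j^2-(\tfrac12r_j-\ell_j)^2=2r_j\ell_j\le2\beta .
\]
Lemma~\ref{le:key} now gives $E(x^i;y,w)\le3\beta$ for $m\le i<j$.

Let $a_i=d(x^i,y)$ and $b_i=d(x^i,w)$. For $m\le i\le j$ we have $|b_i-r_j|\le d(z^i,z^j)+r_i-r_j\le H+\beta$. We claim that
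\begin{equation}\label{eq:slow}
a_i\le(1+\eta/4)H\le3h,\qquad m\le i\le j .
\end{equation}
This holds for $i=j$. If it holds for $i+1$, then $a_i\le3h+\sqrt\beta\le1/4$. So Lemma~\ref{le:defect}(b) applies, and with \eqref{eq:beta} it gives
\[
a_i\le H+\beta+\sqrt{768\beta/\kappa}\le H+29\sqrt{\beta/\kappa}\le(1+\eta/4)H .
\]
Thus \eqref{eq:slow} follows by backward induction.

\emph{Step 4: a nearby point with small residual.} Let $p=J_{1/4}\,y$ and $\rho=d(p,y)$. If $4\rho\le1+\eta$, then $p\in S_{1+\eta}$ and $\rho\le1/2$, which \eqref{eq:far} excludes. So $4\rho>1+\eta$. By H3, \eqref{eq:res} and \eqref{eq:slow}, for $m<i\le j$,
\[
-F(x^i,p)\ge F(p,x^i)\ge2\big(\rho^2+(\rho-a_i)^2-a_i^2\big)\ge4\rho(\rho-3h).
\]
Summing the inequalities $\Gamma_i(p)\ge0$ over these $i$, we obtain
\[
8H\rho(\rho-3h)\le d^2(x^m,p)-\rho^2\le a_m(2\rho+a_m)\le(1+\eta/4)H(2\rho+3h).
\]
Since $\rho>1/4$ and $h=\eta/100$, it follows that
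\[
4\rho\le\Big(1+\frac\eta4\Big)\frac{1+6h}{1-12h}\le\Big(1+\frac\eta4\Big)^2\le1+\eta ,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{th:rate}
There is an absolute constant $c$ with the following property. If $d(x^0,S)\le D$, $\nu,\delta>0$ and
\[
T_k\ge\frac c\nu\Big(D+\frac1{\kappa\delta}\Big),
\]
then $d(x^k,S_\nu)\le\delta$.
\end{theorem}

\begin{proof}
We take $c=6\cdot25^8c_1$ and write $Z=D+1/(\kappa\delta)$. By Lemma~\ref{le:Snu}, we may assume that $\delta<D$ and that none of $x^0,\dots,x^k$ lies in $S_\nu$.

Let $R_j=2^{-j}D$, and let $N$ be the first index with $R_N\le\delta$. Put $\nu_0=\nu/3$ and, for $0\le j<N$,
\[
\mu_j=\min\{j,N-1-j\},\qquad\eta_j=\frac{2^{-\mu_j/8}}{25},\qquad\nu_{j+1}=(1+\eta_j)\nu_j .
\]
Since $2/(1-2^{-1/8})<25$, we have $\sum\eta_j\le1$. Hence $\nu_j\le\nu$ for all $j\le N$. Moreover, $R_j=2^{-j}D$ and $R_j>2^{N-1-j}\delta$ give $\max\{R_j,1/(\kappa R_j)\}\le2^{-\mu_j}Z=(25\eta_j)^8Z$. So the numbers
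\[
L_j:=\frac{c_1}{\eta_j^7\nu_j}\max\Big\{R_j,\frac1{\kappa R_j}\Big\}
\]
satisfy $2L_j\le c\eta_jZ/\nu$, and $2\sum_{j<N}L_j\le T_k$.

We construct indices $0=n_0<n_1<\dots<n_N\le k$ such that
\[
d(x^{n_j},S_{\nu_j})\le R_j,\qquad T_{n_j}\le2\sum_{l<j}L_l .
\]
Given $n_j$ with $j<N$, let $i=n_{j+1}$ be the first index with $T_i\ge T_{n_j}+L_j$. Then $i\le k$. Lemma~\ref{le:half}, applied to the sequence starting at $x^{n_j}$, gives $d(x^i,S_{\nu_{j+1}})\le R_{j+1}$. Since $x^i\notin S_{\nu_{j+1}}$ and $d(x^{i-1},S_{\nu_j})\le R_j$, Lemma~\ref{le:Snu} gives
\[
\tau_i\nu_{j+1}<\ell_i\le\tau_i\nu_j+R_j .
\]
Thus $\tau_i\le R_j/(\eta_j\nu_j)\le L_j$ and $T_i\le T_{n_j}+2L_j$, as required. Finally, $d(x^k,S_\nu)\le d(x^{n_N},S_{\nu_N})\le\delta$.
\end{proof}

The next result shows that only the constant $c$ can be improved.

\begin{proposition}\label{pr:sharp}
Let $\kappa,\nu>0$ and $0<\delta\le D/4$, and let $C=M$ be the hyperbolic plane of curvature $-\kappa$. There are $F$ satisfying {\rm H1--H5} and $x^0$ with $d(x^0,S)\le D$ such that, for every sufficiently small constant step $\tau$,
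\[
d(x^k,S_\nu)>\delta\qquad\text{whenever}\qquad T_k\le\frac1{2000\,\nu}\Big(D+\frac1{\kappa\delta}\Big).
\]
\end{proposition}

\begin{proof}
By scaling, let $\kappa=1$. We use polar coordinates $(r,\vartheta)$ about a point $o$.

If $D\ge1/\delta$, take $F(x,y)=2\nu(r(y)-r(x))$ and $r(x^0)=D$. Then $S_\nu=\{o\}$, and $r(x^k)=D-2\nu T_k>\delta$ for $T_k\le D/(1000\nu)$.

Now let $D<1/\delta$, so that $4\delta<2$. On the hyperboloid $y_0^2-y_1^2-y_2^2=1$ the coordinates satisfy $\Hess y_i=y_i\,\mathrm{Id}$. Hence $\phi(y):=y_0^2-1=\sinh^2r(y)$ satisfies $\Hess\phi\ge2\,\mathrm{Id}$ and $\Hess\phi^2\ge4\phi\,\mathrm{Id}$. Define
\[
F_0(x,y):=x_1y_2-x_2y_1+\tfrac14\phi(x)\big(\phi(y)-\phi(x)\big)+\tfrac18\big(\phi(y)^2-\phi(x)^2\big).
\]
Then $F_0(x,y)+F_0(y,x)=-\frac14(\phi(x)-\phi(y))^2\le0$, and
\[
\Hess_yF_0\ge\Big(-\sqrt{\phi(x)\phi(y)}+\tfrac12\phi(x)+\tfrac12\phi(y)\Big)\mathrm{Id}\ge0 .
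\]
So $F=(\nu/\delta)F_0$ satisfies H1--H4, and its vector field is
\[
A=\frac\nu\delta\big(\partial_\vartheta+\sinh^3r\cosh r\;\partial_r\big).
\]
As $\|A\|\ge\nu r/\delta$, we have $S=\{o\}$ and $S_\nu\subset\{r\le\delta\}$.

Take $r(x^0)=4\delta$. The iterates stay in $\{r\le4\delta\}$, where $A$ is bounded and $\sinh^3r\cosh r\le23r^3\le1472\,\delta^3$. They satisfy $x^{k-1}=\exp_{x^k}(\tau A(x^k))$. So for small $\tau$, as long as $r(x^{k-1})>2\delta$,
\[
r(x^{k-1})-r(x^k)\le1472\,\tau\nu\delta^2+O(\tau^2)\le1500\,\tau\nu\delta^2,
\]
uniformly in $k$. Therefore $r(x^k)\ge5\delta/2$ whenever $T_k\le1/(1000\nu\delta)$.
\end{proof}

Theorem~\ref{th:rate} also bounds the \emph{gap} $\mathcal G(x):=\sup_{y\in C}F(y,x)$, which is nonnegative and vanishes exactly on $S$.

\begin{corollary}\label{co:gap}
Let $D,G>0$. If $C$ has diameter at most $D$ and every $F(y,\cdot)$ is $G$-Lipschitz, then for $k\ge1$
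\[
\mathcal G(x^k)\le\frac{cD^2}{T_k}+2\sqrt{\frac{cGD}{\kappa T_k}} .
\]
\end{corollary}

\begin{proof}
For $p\in S_\nu$ we have $F(y,p)\le-F(p,y)\le\nu D$. So $\mathcal G(x)\le\nu D+G\,d(x,S_\nu)$. Apply Theorem~\ref{th:rate} with $\delta=\sqrt{cD/(\kappa GT_k)}$ and $\nu=c(D+1/(\kappa\delta))/T_k$.
\end{proof}

\section{Applications}\label{sec:appl}

We first use the enlargement to treat an explicit method. We then determine the manifolds on which every monotone vector field comes from an equilibrium problem.

\subsection{An explicit method for equilibrium problems}

Explicit methods for merely monotone bifunctions usually solve two subproblems per iteration; see \cite{FTL,SGR} for Hadamard manifolds. The auxiliary problem method \cite{Mastroeni} solves only one.

\medskip\hrule
\begin{algorithm}\label{alg:exp}
{\bf Explicit method}
\begin{description}
\item[0.] Choose steps $\tau_k>0$ and $x^0\in C$. Set $k=1$.
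\item[1.] Let $x^k$ be the minimizer over $C$ of $\ \tau_kF(x^{k-1},\cdot)+\frac12d^2(x^{k-1},\cdot)$.
\item[2.] Increase $k$ by one and return to step~{\bf1}.
\end{description}
\end{algorithm}
\hrule\medskip

For the rotation of a flat disc used in Theorem~\ref{th:main}, this method never gets closer to the solution, whatever the steps. Without flat triangles it converges.

\begin{theorem}\label{th:exp}
Assume {\rm H1--H5} and that every $F(x,\cdot)$ is $G$-Lipschitz, with $G>0$. Let $\{x^k\}$ be generated by Algorithm~\ref{alg:exp}.
\begin{enumerate}
\item[(a)] If $C$ contains no flat triangle, $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$, then $\{x^k\}$ converges to a point of $S$.
\item[(b)] If the curvature is at most $-\kappa<0$, $C$ has diameter at most $D$, and $\tau_k=(D/G)N^{-2/3}$ for $k\le N$, then $\mathcal G(x^N)\le(c+2)\,G\,(D+\kappa^{-1/2})\,N^{-1/6}$.
\end{enumerate}
\end{theorem}

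\begin{proof}
Let $u=\tau_k^{-1}\exp_{x^k}^{-1}x^{k-1}$. The optimality of $x^k$ gives
\[
\la u,\exp_{x^k}^{-1}y\ra\le F(x^{k-1},y)-F(x^{k-1},x^k),\qquad y\in C.
\]
Taking $y=x^{k-1}$ yields $d(x^{k-1},x^k)\le G\tau_k$. For $y\in C$ and $v\in A(y)$, H3 then gives
\[
\la u,\exp_{x^k}^{-1}y\ra+\la v,\exp_y^{-1}x^k\ra\le F(y,x^k)-F(y,x^{k-1})-F(x^{k-1},x^k)\le2G^2\tau_k .
\]
So Algorithm~\ref{alg:exp} performs the steps of Algorithm~\ref{alg:prox} with $\epsilon_k=2G^2\tau_k$ and $e^k=0$. Part (a) follows from Theorem~\ref{th:main}.

In (b), Proposition~\ref{pr:shadow} places $x^N$ within distance $2G\tau_1\sqrt N=2DN^{-1/6}$ of the $N$-th exact iterate. Since $\mathcal G$ is $G$-Lipschitz and $T_N=(D/G)N^{1/3}$, Corollary~\ref{co:gap} gives
\[
\mathcal G(x^N)\le cGDN^{-1/3}+2G\sqrt{c/\kappa}\,N^{-1/6}+2GDN^{-1/6}.\qedhere
\]
\end{proof}

\subsection{Monotone vector fields that come from no equilibrium problem}

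In linear spaces, maximal monotone operators are represented by bifunctions \cite{Krauss}. By Theorem~\ref{th:main} and the remark after it, the rotation field of the hyperbolic plane has no such representation. In fact, curvature at a single point already produces an example. The argument is related to an observation in \cite[Proposition~55]{CB}: a smooth convex function on hyperbolic space has zero gradient wherever its Hessian vanishes.

\begin{theorem}\label{th:flat}
The manifold $M$ is flat if and only if every maximal monotone vector field with domain $M$ is the vector field of a bifunction satisfying {\rm H1--H4} with $C=M$. If $M$ is not flat, there is a smooth counterexample.
\end{theorem}

\begin{proof}
If $M=\mathbb R^n$, such a field $X$ is locally bounded and has closed graph and convex values. Then $F(x,y)=\max_{u\in X(x)}\la u,y-x\ra$ satisfies H1--H4, and $A=X$.

Otherwise there are $o\in M$ and orthonormal $e,v\in T_oM$ with $K:=\la\mathcal R(e,v)v,e\ra<0$, where $\mathcal R$ is the curvature tensor at $o$. Identify $M$ with $T_oM$ through $\exp_o$, and write $\la\cdot,\cdot\ra$ and $|\cdot|$ for the inner product and norm at $o$. The metric is
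\[
g_x(w,w)=|w|^2-\tfrac13\la\mathcal R(w,x)x,w\ra+O(|x|^3|w|^2).
\]
Let $Y(x)=e-\frac13\mathcal R(e,x)x$. By the symmetries of $\mathcal R$,
\begin{align*}
2g(\nabla_wY,w)&=(\partial_Yg)(w,w)+2g(DY\,w,w)\\
&=-\tfrac23\la\mathcal R(w,e)x,w\ra-\tfrac23\la\mathcal R(e,w)x,w\ra+O(|x|^2|w|^2)=O(|x|^2|w|^2).
\end{align*}
Let $\chi$ be a smooth function with compact support that equals $1$ near $o$. Since $\Hess|x|^4\ge4|x|^2g$, the field
\[
X:=\chi Y+b\grad|x|^4
\]
satisfies $g(\nabla_wX,w)\ge0$ everywhere if $b$ is large. So $X$ is monotone. Being continuous on $M$, it is maximal.

Suppose that $X$ is the vector field of $F$, and let $f=F(o,\cdot)$. By H3 and the Gauss lemma, for $x$ near $o$,
\[
\la e,x\ra\le f(x)\le-F(x,o)\le g_x(X(x),x)=\la e,x\ra+4b|x|^4 .
\]
Let $p_\pm=t(-e\pm v)$ for small $t>0$, and let $m=p_+\#p_-$. Convexity of $f$ gives $-|m|\le f(m)\le-t+O(t^4)$, so $|m|^2\ge t^2-O(t^5)$.

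On the other hand, the standard expansion of the distance in normal coordinates gives $d^2(p_+,p_-)=4t^2-\frac43Kt^4+O(t^5)$. Since $E(o;p_+,p_-)\ge0$,
\[
|m|^2\le2t^2-\tfrac14d^2(p_+,p_-)=t^2+\tfrac13Kt^4+O(t^5).
\]
As $K<0$, the two bounds are incompatible for small $t$.
\end{proof}

\section{Conclusions}\label{sec:con}

On a non-flat Hadamard manifold, the vector fields of monotone equilibrium problems form a proper subclass of the monotone fields. In the absence of flat triangles, the proximal method solves these problems under the same step condition as convex minimization, and in curvature at most $-\kappa$ we found the sharp rate. Two questions remain open here. We do not know whether the exponent $1/6$ in Theorem~\ref{th:exp}(b) is optimal. It would also be useful to find verifiable conditions on $F$ that exclude rotations inside the flats of a manifold such as the cone of positive definite matrices.

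\end{document}
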